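# A Hautus Test for Almost Sure Approximate Controllability of Self-Adjoint Stochastic Parabolic Equations with One or Two Quasi-Analytic Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear stochastic equation in a Hilbert space, with a self-adjoint drift operator $A$, a bounded control operator and $m$ possibly unbounded noise operators satisfying a joint dissipativity condition. The controls are adapted and have almost surely finite energy, and the target has to be approached almost surely. Suppose that $m\le 2$ and that the noise operators are quasi-analytic with respect to $A$. We determine all approximately reachable targets and deduce a test of Hautus type which is necessary and sufficient at every time horizon. Both restrictions are sharp in this class of equations. The test fails for $m=3$. For $m=1$ it fails in each of the corresponding non-quasi-analytic classes, with an operator $A$ whose resolvent is not compact. As an application, for a generic analytic first order noise satisfying the dissipativity condition, the heat equation on a closed connected analytic manifold is almost surely approximately controllable by one scalar control with any nonzero profile.

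## 1 Preliminaries

The subject of this paper is the controlled equation

$$dX_t^{x,u}=(AX_t^{x,u}+Bu_t)\,dt+\sum_{j=1}^m C_jX_t^{x,u}\,dW^j_t,\qquad X_0^{x,u}=x\in H,\tag{1}$$

in a Hilbert space $H$. We look for a condition on the operators which decides whether $X_T^{x,u}$ can be brought close to every random target.

For self-adjoint $A$ and no noise, the answer goes back to Fattorini [7]. Approximate controllability does not depend on $T$, and it means that no proper closed subspace containing $\operatorname{Im}B$ is invariant under $e^{tA}$. For discrete spectrum this is the Hautus test: $B^*y\neq0$ for every eigenvector $y$.

The stochastic problem has mostly been studied in mean square. In finite dimension it was solved by Buckdahn, Quincampoix and Tessitore [4], with extensions by Goreac [9] and by Lü and Wang [17]. In infinite dimension, Goreac [10] established the duality with a backward equation for unbounded noise operators. He also obtained necessary conditions, namely the Hautus tests for the pairs $(A+\lambda C,B)$. His last example shows that the test for $(A,B)$ is not sufficient in mean square, even when $C$ has rank one and commutes with $A$.

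Sufficient conditions are known mainly for heat equations controlled on a subset of the domain; see Barbu, Răşcanu and Tessitore [1], Tang and Zhang [22], and Lü [15]. Lü and Wang [16] recently proved null and approximate controllability on the torus when the noise is multiplication by an analytic function; see also Liu and Wu [14]. Huang and Liu [11] showed that null controllability can fail for a smooth coefficient. These results do not give a criterion for a general operator $B$.

The necessary conditions of [10] are derived by multiplying state and control by an exponential martingale. This operation does not preserve square integrability, but it preserves convergence in probability and almost sure finiteness of the energy. This suggests posing the whole problem in such terms. Accordingly, we allow all adapted controls with $\int_0^T|u_t|^2dt<\infty$ a.s., and we require $|X_T^{x,u}-\xi|\le\varepsilon$ a.s. A related notion, controllability with high probability, was considered by Barbu and Tubaro [2], mainly in finite dimension with invertible $B$.

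For this problem we prove a stochastic version of Fattorini's theorem. Let $A$ be self-adjoint, let $m\le2$, and let the $C_j$ be jointly dissipative with $A$ and quasi-analytic. Then (1) is controllable in the above sense if and only if no proper closed subspace containing $\operatorname{Im}B$ is invariant under $e^{tA}$ and the $C_j$. The bounded operator $B$ is arbitrary, and transport noise is allowed. Thus such a noise never destroys controllability, and it can create it. A noise which is only smooth can destroy it, even for $m=1$, and quasi-analyticity is the exact threshold. Our controls may have infinite expected energy, so these are not statements about mean square controllability.

Section 2 contains the notation and the assumptions. In Section 3 we study the dual equation. Section 4 proves the criterion, together with a sufficient condition for irregular noise. Section 5 shows that quasi-analyticity cannot be weakened, and Section 6 treats heat equations.

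## 2 Introduction

Let $H$ and $U$ be separable real Hilbert spaces, let $B\in\mathcal L(U,H)$, and let $A$ be self-adjoint and dissipative. The process $W$ is an $m$-dimensional Brownian motion and $(\mathcal F_t)$ is its augmented natural filtration. The letter $K$ denotes constants which may vary from one formula to the next.

For $n\ge1$, let $P_n$ be the spectral projection of $\sqrt{-A}$ on $[n-1,n)$, and put $N=\sum_n nP_n$. For $s\in\mathbb Z$, let $H_s$ be the Hilbert space with norm $|x|_s=|N^sx|$. Thus $H_0=H$, $H_2=D(A)$ and $A\in\mathcal L(H_{s+2},H_s)$. The bracket $\langle\cdot,\cdot\rangle$ also denotes the duality between $H_s$ and $H_{-s}$.

We always assume the joint dissipativity condition of [10], in the following form.

**(A1)** *The operators $C_j$ belong to $\mathcal L(H_1,H)$ and, for some $a>\frac12$,*
$$\langle Ax,x\rangle+a\sum_j|C_jx|^2\le K|x|^2,\qquad x\in H_1 .$$

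It follows that for each $\alpha\in[0,2a)$ there is $\nu>0$ such that
$$2\langle Ax,x\rangle+\alpha\sum_j|C_jx|^2\le-\nu|x|_1^2+K|x|^2.\tag{2}$$

Fix $T>0$. Let $\mathcal U$ be the space of progressively measurable $U$-valued processes with $\int_0^T|u_t|^2dt<\infty$ a.s. Let $\mathcal U^2$ be the subspace on which this integral has finite expectation. By (2) and [13], for $u\in\mathcal U^2$ equation (1) has a unique adapted solution in
$$L^2(\Omega;C([0,T];H))\cap L^2(\Omega\times(0,T);H_1).$$
Localization defines $X^{x,u}$ for all $u\in\mathcal U$.

The solution is *local* in $u$: if $u=u'$ on an event, then $X^{x,u}=X^{x,u'}$ a.s. on that event. Indeed, the two solutions agree up to the stopping time at which $\int_0^t|u-u'|^2$ becomes positive.

**Definition 1.** Equation (1) is *almost surely approximately controllable* at time $T$ if, for every $x\in H$, every $\mathcal F_T$-measurable $H$-valued $\xi$ and every $\varepsilon>0$, there is $u\in\mathcal U$ such that $|X_T^{x,u}-\xi|\le\varepsilon$ a.s.

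A *weight* is a continuous increasing concave function $\psi$ on $[0,\infty)$ such that $\psi(0)=0$, the function $t\mapsto\psi(e^t)$ is convex, and $\psi(r)/\log r\to\infty$. It is *quasi-analytic* if
$$\int_1^\infty\psi(r)\,r^{-2}\,dr=\infty .$$
The weight $r^\beta$, $0<\beta\le1$, is quasi-analytic only for $\beta=1$. A weight equal to $r/\log^\beta r$ for large $r$ is quasi-analytic exactly when $\beta\le1$.

We measure the regularity of the noise as follows.

**(A2)** *For a weight $\psi$ and all $j,n,l$, one has $\|P_nC_jP_l\|\le K\,l\,e^{-\psi(|n-l|)}$.*

Under (A1), this holds for every weight if the $C_j$ commute with the $P_n$. It holds with a linear weight for first order operators with analytic coefficients on a closed analytic manifold (Example 2).

**Definition 2.** A closed subspace $V\subset H$ is *invariant* if $e^{tA}V\subset V$ for all $t\ge0$ and $C_j(V\cap H_1)\subset V$ for all $j$. We denote by $V_*$ the smallest invariant subspace containing $\operatorname{Im}B$.

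Since $A$ is self-adjoint, the orthogonal projection on an invariant subspace commutes with the spectral projections of $A$.

## 3 The dual equation

We write $L^2=L^2(\Omega,\mathcal F_T,P;H)$, with norm $\|\cdot\|$. For $\xi\in L^2$, the dual equation is
$$dY_t=-\Big(AY_t+\sum_jC_j^*Z^j_t\Big)dt+\sum_jZ_t^j\,dW_t^j,\qquad Y_T=\xi,\tag{3}$$
understood in $H_{-1}$. Under (2) it has a unique adapted solution, with $Y$ continuous in $H$ and
$$E\sup_{t\le T}|Y_t|^2+E\int_0^T\Big(|Y_t|_1^2+\sum_j|Z^j_t|^2\Big)dt\le K\|\xi\|^2.\tag{4}$$
See [5, Section 3], and [10] for the mild formulation. Itô's formula gives
$$E\langle X_T^{0,u},\xi\rangle=E\int_0^T\langle Bu_t,Y_t\rangle\,dt,\qquad u\in\mathcal U^2.\tag{5}$$

We first show that (A2) makes the solution regular before time $T$. The method of time-dependent weights is due to Foias and Temam [8]. Lü and Wang [16] proved an estimate of this kind for analytic multiplication operators on the torus.

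**Proposition 1.** *Assume (A1) and (A2). Then $C_j\in\mathcal L(H_{s+1},H_s)$ for all $s\in\mathbb Z$. Moreover, for some $\delta>0$, the operators $\rho_t=e^{\delta(T-t)\psi(N)}$ satisfy*
$$\sup_{t\le T}E|\rho_tY_t|^2+E\int_0^T\sum_j|\rho_tZ_t^j|^2dt\le K\|\xi\|^2 .$$

*Proof.* Let $\rho$ be a positive function with $|\rho(n)/\rho(l)-1|\le\kappa(|n-l|)$. By (A2) and Young's convolution inequality,
$$|(\rho(N)C_j\rho(N)^{-1}-C_j)x|\le K\sum_{d\ge0}\kappa(d)e^{-\psi(d)}\,|x|_1.\tag{6}$$
For $\rho(n)=n^s$ we may take $\kappa(d)=(1+d)^{|s|}$. This proves the first assertion.

Now replace $\psi$ by $\min(\psi,M)$ in the definition of $\rho_t$. Since $\psi$ is subadditive, (6) applies to $\rho_t^{-1}$ with $\kappa=e^{\delta T\psi}-1$. Hence $\rho_t^{-1}C_j\rho_t\to C_j$ in $\mathcal L(H_1,H)$ as $\delta\to0$, uniformly in $t$ and $M$.

For $y=\rho_tY$ and $z^j=\rho_tZ^j$, Itô's formula gives
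$$-\frac{d}{dt}E|y|^2\le E\Big[2\langle Ay,y\rangle+2\delta\langle\psi(N)y,y\rangle+\sum_j\big(2\langle z^j,\rho_t^{-1}C_j\rho_ty\rangle-|z^j|^2\big)\Big].$$
Fix $1<\alpha<\alpha'<2a$. We use the inequalities $2\langle z,w\rangle\le\alpha^{-1}|z|^2+\alpha|w|^2$ and $\psi(n)\le\psi(1)n$, and (2) with $\alpha'$. For small $\delta$, the right side is then at most
$$KE|y|^2-(1-\alpha^{-1})\sum_jE|z^j|^2 .$$
We conclude by Gronwall's inequality, letting $M\to\infty$. ∎

In the rest of this section, $k=0$ if only (A1) is assumed, and $k$ is any nonnegative integer if (A2) holds as well. In both cases, for $t<T$,
$$\sup_{r\le t}E|Y_r|_k^2+E\int_0^t\Big(|Y_r|_{k+1}^2+\sum_j|Z^j_r|_k^2\Big)dr\le K_t\|\xi\|^2.\tag{7}$$
By density, for every $v\in H_{1-k}$ we have on $[0,T)$
$$d\langle Y,v\rangle=-\Big(\langle Y,Av\rangle+\sum_j\langle Z^j,C_jv\rangle\Big)dr+\sum_j\langle Z^j,v\rangle\,dW^j.\tag{8}$$

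**Lemma 1.** *Let $0\le s<T$ and $w\in H_{-k}$. If $\langle Y_t,w\rangle=0$ a.s. for all $t\in(s,T)$, then $\langle Z^j,w\rangle=0$ a.e. on $\Omega\times(s,T)$ for all $j$.*

*Proof.* Under (A2), this follows from (8) with $k+1$ in place of $k$.

Let $k=0$, and let $F\in L^2(\Omega\times(0,T);H_{-1})$ be the drift of $Y$. For almost every $r$,
$$E|Y_{r+\varepsilon}-Y_r|^2=E\int_r^{r+\varepsilon}\Big(2\langle F_q,Y_q-Y_r\rangle+\sum_j|Z_q^j|^2\Big)dq .$$
Integrating in $r$ and using (4), we see that the quadratic forms
$$w\mapsto\varepsilon^{-1}\int_s^{T-\varepsilon}E\langle Y_{r+\varepsilon}-Y_r,w\rangle^2dr$$
are bounded on $H$, uniformly in $\varepsilon$. For $w\in H_1$, by (8), they converge to $E\int_s^T\sum_j\langle Z^j,w\rangle^2dr$ as $\varepsilon\to0$. Hence they do so for every $w\in H$. ∎

Fix $s\in[0,T)$. Let $\mathcal R_s$ be the set of elements of $L^2$ which are limits **in probability** of states $X_T^{0,u}$, with $u\in\mathcal U^2$ vanishing on $[0,s]$. It is a closed subspace of $L^2$, and it contains every element of $L^2$ which is a limit in probability of its elements.

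We call $v\in H_{-k}$ *silent* if $\langle Y_t,v\rangle=0$ a.s., for all $t\in(s,T)$ and all terminal data $\xi\in\mathcal R_s^\perp$. By (4) and (5), the silent vectors of $H$ form a closed subspace $V_0$ containing $\operatorname{Im}B$.

The main result of this section uses the recurrence of Brownian motion. The device is that of doubling strategies, as in Dudley's representation theorem [6].

**Proposition 2.** *Let $m\le2$ and let $v\in H_{1-k}$ be silent. Then each $C_jv$ is silent. If $v\in H_{2-k}$, then $Av$ is silent too.*

*Proof.* By (8), for $\xi\in\mathcal R_s^\perp$,
$$\langle Y,Av\rangle+\sum_j\langle Z^j,C_jv\rangle=0\quad\text{a.e. on }\Omega\times(s,T).\tag{9}$$
Fix $s<t'<t<T$, a bounded $\mathcal F_{t'}$-measurable real variable $\theta$, an index $i\le m$, and $\eta>0$.

*Step 1. A stopped pulse.* Let $e_i$ be the $i$-th basis vector of $\mathbb R^m$. Since $m\le2$, there is $L$ such that a Brownian motion started at $0$ meets the closed ball of radius $\eta$ about $e_i$ before time $L$ with probability at least $1-\eta$.

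For small $\varepsilon$, put $t_\varepsilon=t-L\varepsilon^2>t'$ and $\beta_r=\varepsilon^{-1}(W_{t_\varepsilon+\varepsilon^2r}-W_{t_\varepsilon})$. Let $\tau$ be the minimum of $L$ and the first time at which $\beta$ meets this ball. Define
$$h=\varepsilon^{-1}\theta\,1_{(t_\varepsilon,\,t_\varepsilon+\varepsilon^2\tau]},\qquad I^j_r=\int_0^rh\,dW^j .$$
Then $I_t=\theta\beta_\tau$ and $E\int h^2dr\le L\|\theta\|_\infty^2$.

For $w=(w_0,\dots,w_m)\in H_{-k-1}\times H_{-k}^m$ and $\xi\in L^2$, set
$$D_\varepsilon(w,\xi)=E\sum_jI_t^j\langle Y_t,w_j\rangle-E\int_{t_\varepsilon}^th\Big(\langle Y,w_0\rangle+\sum_j\langle Z^j,w_j\rangle\Big)dr .$$
We claim that
$$\lim_{\varepsilon\to0}\ \sup_{\|\xi\|\le1}|D_\varepsilon(w,\xi)|=0.\tag{10}$$
By (7), the bilinear forms $D_\varepsilon$ are bounded uniformly in $\varepsilon$. It is therefore enough to consider $w\in H_1^{m+1}$. In that case (8) and Itô's formula give
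$$D_\varepsilon(w,\xi)=-E\int_{t_\varepsilon}^t\Big[h\langle Y,w_0\rangle+\sum_jI^j\Big(\langle Y,Aw_j\rangle+\sum_l\langle Z^l,C_lw_j\rangle\Big)\Big]dr .$$
We have $E\int_{t_\varepsilon}^t|Y|^2dr\le K\varepsilon^2\|\xi\|^2$ and $E\int_{t_\varepsilon}^t|I|^2dr\le K\varepsilon^2$. By the Cauchy–Schwarz inequality and (4), $|D_\varepsilon(w,\xi)|\le K_w\varepsilon\|\xi\|$. This proves (10).

*Step 2. The vector $C_iv$ is silent.* For $w\in H_{-k}$, let $\Psi w\in L^2$ represent the bounded functional $\xi\mapsto E\langle Y_t,w\rangle$. Multiplying $\xi$ by a bounded $\mathcal F_t$-measurable variable $\chi$ multiplies $Y_t$ by $\chi$. Hence
$$E\langle\chi\Psi w,\xi\rangle=E[\chi\langle Y_t,w\rangle].\tag{11}$$
By (7), $\|\chi\Psi w\|^2\le K|w|_{-k}^2E\chi^2$. Thus (11) extends to square integrable $\chi$.

Put $\Xi_\varepsilon=\sum_jI_t^j\,\Psi C_jv$ and $w=(Av,C_1v,\dots,C_mv)$. By (9) and (11),
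$$E\langle\Xi_\varepsilon,\xi\rangle=D_\varepsilon(w,\xi),\qquad\xi\in\mathcal R_s^\perp .$$
So (10) shows that the $L^2$-distance from $\Xi_\varepsilon$ to $\mathcal R_s$ tends to zero. On the other hand, with probability at least $1-\eta$,
$$|\Xi_\varepsilon-\theta\Psi C_iv|\le\eta\|\theta\|_\infty\sum_j|\Psi C_jv| .$$
We let $\varepsilon\to0$ and then $\eta\to0$. It follows that $\theta\Psi C_iv$ is a limit in probability of elements of $\mathcal R_s$, and so it belongs to $\mathcal R_s$.

By (11), $E[\theta\langle Y_t,C_iv\rangle]=0$ for $\xi\in\mathcal R_s^\perp$. The $\sigma$-fields $\mathcal F_{t'}$, $t'<t$, generate $\mathcal F_t$. Therefore $C_iv$ is silent.

*Step 3. The vector $Av$ is silent.* By Step 2 and Lemma 1, $\langle Z^j,C_jv\rangle=0$ a.e. Thus (9) gives $\langle Y,Av\rangle=0$ a.e. If $v\in H_{2-k}$, the process $\langle Y,Av\rangle$ is continuous in probability on $[0,T)$. This is clear for $k=0$, and it follows from (8) under (A2). Hence it vanishes a.s. at every $t\in(s,T)$. ∎

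## 4 A necessary and sufficient condition for almost sure approximate controllability

**Theorem 1.** *Let $m\le2$. Assume (A1), and (A2) with a quasi-analytic weight. Let $T>0$, $x\in H$, and let $\xi$ be an $\mathcal F_T$-measurable $H$-valued variable. The following are equivalent:*

1. *for every $\varepsilon>0$ there is $u\in\mathcal U$ with $|X_T^{x,u}-\xi|\le\varepsilon$ a.s.;*
2. *$\xi$ is a limit in probability of states $X_T^{x,u}$ with $u\in\mathcal U^2$;*
3. *$\xi-X_T^{x,0}\in V_*$ a.s.*

*In particular, (1) is almost surely approximately controllable at some time, or equivalently at every time, if and only if $V_*=H$.*

**Corollary 1 (Hautus test).** *Suppose in addition that $H$ has an orthonormal basis of eigenvectors of $A$, and let $\Pi_\lambda$ denote the eigenprojections. Then (1) is almost surely approximately controllable if and only if, for every eigenvector $y\ne0$, there are $n\ge0$, eigenvalues $\lambda_1,\dots,\lambda_n$ and indices $j_1,\dots,j_n$ such that*
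$$B^*\,\Pi_{\lambda_n}C_{j_n}^*\cdots\Pi_{\lambda_1}C_{j_1}^*\,y\neq0 .$$

The case $n=0$ is the deterministic test. For simple eigenvalues, the condition says that every mode can be reached from a controlled mode along a chain of nonzero matrix entries of the $C_j$.

If the control operator is regular, a sufficient condition holds with no regularity of the noise.

**Theorem 2.** *Let $m\le2$ and assume only (A1). Suppose that $\operatorname{Im}B\subset D(e^{\psi(N)})$ for a quasi-analytic weight $\psi$, and that the system $x'=Ax+Bu$ is approximately controllable. Then (1) is almost surely approximately controllable at every time.*

The proofs use two lemmas. The first is a form of the theory of Stieltjes vectors; see Masson and McClary [18].

**Lemma 2.** *Let $\psi$ be a quasi-analytic weight, $y\in D(e^{\psi(N)})$ and $v\in H$. If $\langle A^ny,v\rangle=0$ for all $n\ge0$, then $\langle e^{tA}y,v\rangle=0$ for all $t\ge0$.*

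*Proof.* All derivatives of $f(s)=\langle\cos(s\sqrt{-A})y,v\rangle$ vanish at $0$. Moreover $|f^{(n)}|\le KM_n$, where $M_n=\sup_{r\ge1}r^ne^{-\psi(r)}$ is a log-convex sequence. By the Denjoy–Carleman theorem [20, Theorem 19.11], $f$ vanishes identically provided that
$$\int_1^\infty\log\Big(\sup_n\frac{r^n}{M_n}\Big)\frac{dr}{r^2}=\infty .$$
Given $r\ge1$, let $p$ be a slope of the convex function $\psi(e^t)$ at $t=\log r$, and put $n=\lfloor p\rfloor$. Then $M_n\le r^pe^{-\psi(r)}$, so $r^n/M_n\ge e^{\psi(r)}/r$. Hence the integral diverges and $f=0$. Finally, $e^{tA}$ is a Gaussian average of the operators $\cos(s\sqrt{-A})$. ∎

**Lemma 3.** *Let $V$ be a closed subspace of $H$ such that $X_T^{0,u}\in V$ a.s. for all $u\in\mathcal U$. Suppose that, for every $s<T$, the space $\mathcal R_s$ contains all $V$-valued elements of $L^2$. Then, for every $\mathcal F_T$-measurable $V$-valued $\xi$ and every $\varepsilon>0$, some $u\in\mathcal U$ satisfies $|X_T^{0,u}-\xi|\le\varepsilon$ a.s.*

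*Proof.* Fix times $t_1<t_2<\cdots$ tending to $T$. We construct $u^n\in\mathcal U$ such that the events $F_n=\{|X_T^{0,u^n}-\xi|>\varepsilon\}$ satisfy $P(F_n)\le2^{-n}$. We start with $u^0=0$.

Given $u^n$, let $\tau_n$ be the first $t_i$ with $P(F_n\mid\mathcal F_{t_i})>\frac12$, and put $\tau_n=T$ if there is none. By Lévy's zero-one law, $F_n\subset\{\tau_n<T\}$ up to a null set. By the maximal inequality, $P(\tau_n<T)\le2P(F_n)$.

The variable $\xi-X_T^{0,u^n}$ takes values in $V$. By the hypothesis and truncation, for each $i$ there is $v^i\in\mathcal U^2$, vanishing on $[0,t_i]$, such that
$$P\big(|X_T^{0,u^n}+X_T^{0,v^i}-\xi|>\varepsilon\big)\le2^{-n-1-i}.$$
The process $u^{n+1}=u^n+\sum_i1_{\{\tau_n=t_i\}}v^i$ belongs to $\mathcal U$. By locality, $P(F_{n+1})\le2^{-n-1}$.

By the Borel–Cantelli lemma, almost surely $\tau_n=T$ for all large $n$. From such an index on, $u^n$ no longer changes and $F_n$ does not occur. Thus $u=\lim u^n$ belongs to $\mathcal U$, and by locality it has the required property. ∎

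*Proof (of Theorem 1).* To pass from 1 to 2, stop the control when its energy reaches a large constant.

The restrictions of $A$ and the $C_j$ to $V_*$ satisfy (A1). Solving (1) in $V_*$ and using uniqueness, we get $X_T^{0,u}\in V_*$ for all $u\in\mathcal U$. Hence 2 implies 3. These two implications hold for every $m$, under (A1) alone.

Assume 3 and fix $s<T$. We show that $V_0$ is invariant. Proposition 2 gives $C_j(V_0\cap H_1)\subset V_0$. Let $v\in V_0$. Repeated use of Proposition 2 shows that $A^nv\in H_{-2n}$ is silent for every $n$. For $\xi'\in\mathcal R_s^\perp$ and $t\in(s,T)$, the solution of (3) with terminal value $\xi'$ therefore satisfies, almost surely,
$$\langle A^nY_t,v\rangle=0\quad\text{for all }n.$$
By Proposition 1, $Y_t\in D(e^{\delta(T-t)\psi(N)})$ a.s. Lemma 2 gives $\langle Y_t,e^{rA}v\rangle=0$, so that $e^{rA}v\in V_0$ for all $r\ge0$.

Consequently $V_*\subset V_0$. Letting $t\to T$, we find that every $\xi'\in\mathcal R_s^\perp$ is a.s. orthogonal to $V_*$. Thus $\mathcal R_s$ contains all $V_*$-valued elements of $L^2$. Lemma 3, applied to $\xi-X_T^{x,0}$, gives 1. ∎

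*Proof (of Corollary 1).* Let $V$ be the closed span of the vectors $\Pi_{\lambda_0}C_{j_1}\Pi_{\lambda_1}\cdots C_{j_n}\Pi_{\lambda_n}Bu$. Then $\operatorname{Im}B\subset V\subset V_*$. The space $V$ is stable under the bounded operators $\Pi_\lambda$ and $\Pi_\mu C_j\Pi_\lambda$. Since the eigenfunction expansion of a vector of $H_1$ converges in $H_1$, the space $V$ is invariant. Hence $V=V_*$. Its orthogonal complement is stable under the $\Pi_\lambda$, so it is nonzero exactly when it contains an eigenvector. ∎

*Proof (of Theorem 2).* Fix $s<T$ and $b\in\operatorname{Im}B$. All the vectors $A^nb$ lie in $H_2$. By induction, Proposition 2 with $k=0$ gives $A^nb\in V_0$. Lemma 2, with $y=b$ and $v\in V_0^\perp$, then gives $e^{tA}b\in V_0$. By deterministic approximate controllability, these vectors span a dense subspace. Hence $V_0=H$ and $\mathcal R_s=L^2$, and Lemma 3 applies with $V=H$. ∎

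## 5 Failure of the condition without quasi-analyticity

In finite dimension, (A2) always holds. In infinite dimension, we used quasi-analyticity to pass from the powers of $A$ to its semigroup. The next result shows that this hypothesis cannot be weakened.

**Theorem 3.** *Let $\psi$ be a weight which is not quasi-analytic. There is an equation (1), with $m=1$, $U=\mathbb R$ and $Bu=ub$, which has the following properties.*

1. *The operator $A$ is self-adjoint and negative, with an orthonormal basis of eigenvectors and simple eigenvalues. No coordinate of $b$ in this basis vanishes. Hence $x'=Ax+Bu$ is approximately controllable and $V_*=H$.*
2. *The operator $C=C_1$ is bounded and satisfies (A2) with the weight $\psi$.*
3. *For some $x\in H$ and every $T>0$,*
$$\lim_{r\to0}\ \sup_{u\in\mathcal U}P(|X_T^{x,u}|\le r)=0 .$$

**Remark 1.** The operator $A$ constructed below does not have compact resolvent. We do not claim that the same threshold is sharp for differential operators on a compact manifold.

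The idea is to make one Brownian motion act like seven. Suppose that $dz=-\lambda z\,dt+\sigma\,dW$, where $\sigma$ varies slowly compared with the rate $\lambda$. Then $\int\sqrt{2\lambda}\,z\,dW$ resembles the integral of $\sigma$ against a new Brownian motion, and distant values of $\lambda$ give nearly independent ones. We attach seven such equations to each member of a sequence of signals $\sigma_n$. The sequence is arranged so that a fast change of $\sigma_n$ makes $\sigma_{n+1}$ large. The resulting transience is stated in the next lemma, whose proof follows that of the theorem.

Let $\mathcal I=\{0,1,2,\dots\}\times\{1,\dots,7\}$. For $\alpha=(n,i)\in\mathcal I$ we write $\sigma_\alpha=\sigma_n$.

**Lemma 4.** *There are absolute constants $\varepsilon,\delta,T_0\in(0,1)$ with the following property. Let $r_n\ge1$ and*
$$50^i\varepsilon^{-2}r_n^2\le\lambda_\alpha\le2\cdot50^i\varepsilon^{-2}r_n^2,\qquad\alpha=(n,i).\tag{12}$$
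*Let $(\sigma_n)$, $(y_\alpha)$, $(z_\alpha)$ and $(\lambda_\alpha z_\alpha)$ be continuous adapted $\ell^2$-valued processes on $[0,T]$. Put*
$$\Sigma=\sum_nr_n^{-2}\sigma_n^2,\qquad R=\Sigma+|y|^2+|z|^2 .$$
*Suppose that $R_0=1$ and that*
$$d\sigma_n=r_n^2\sigma_{n+1}dt,\quad dz_\alpha=(a_\alpha-\lambda_\alpha z_\alpha)dt+\sigma_\alpha dW,\quad dy_\alpha=a'_\alpha dt+\sqrt{2\lambda_\alpha}\,z_\alpha dW,\tag{13}$$
*where $a,a'$ are progressively measurable and $|a|,|a'|\le2\sqrt R$. Then, with $\ell=\lceil T/T_0\rceil$,*
$$P(R_T<\delta^{n\ell})\le\ell\,2^{-n},\qquad n\ge1 .$$

*Proof (of Theorem 3).* Take $\varepsilon$ from Lemma 4, and put $L=2\cdot50^7\varepsilon^{-2}$ and $c=6\sqrt L$. Define $r_n$ by $\psi(r_n)=\psi(1)+n/c$, so that $r_0=1$. Let $\Delta$ be the Dirichlet Laplacian on $L^2(0,\pi)$. We write $\rho=e^{\psi(N)}$, first for $\Delta$ and later for $A$.

*Step 1. A function with compact support.* For $l\ge1$ put
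$$\Theta(l)=\psi(l+1)+\log l+2\int_1^{3l}(1+c\psi(r))\frac{dr}r .$$
This function is increasing. Since $\psi$ is not quasi-analytic, Fubini's theorem gives $\int_1^\infty\Theta(l)l^{-2}dl<\infty$.

We use the classical construction by infinite convolution (cf. Ingham [12]). For large $j$, define $t_j$ by $\Theta(t_j)=j$. Then $\sum_{j\ge j_0}e/t_j<\frac12$ for some $j_0$. Let $g$ be the density of $\frac52+\sum_{j\ge j_0}(e/t_j)U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. At frequency $l$, each index with $t_j\le l$ contributes a factor of modulus at most $e^{-1}$ to the Fourier transform. Hence $|\hat g(l)|\le Ke^{-\Theta(l)}$, and $g\in C_c^\infty(2,3)$.

Put $g_0=g$ and $g_{n+1}=r_n^{-2}\Delta g_n$. At most $1+c\psi(r)$ of the $r_i$ are at most $r$. Therefore
$$\prod_{i<n}\frac{9l^2}{r_i^2}\le\prod_{r_i\le3l}\frac{9l^2}{r_i^2}\le\exp\Big(2\int_1^{3l}(1+c\psi(r))\frac{dr}r\Big).$$
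Expanding $g$ in a sine series, we obtain
$$|\rho g_n|\le K9^{-n}.\tag{14}$$

*Step 2. The operators.* Let $b_0=1_{(0,1)}$. Its sine coefficients are proportional to $(1-\cos l)/l$, so none vanishes. Put $h_\lambda=(-\Delta-\lambda)^{-1}g$. The meromorphic function $\lambda\mapsto\langle b_0,h_\lambda\rangle$ is not identically zero.

Choose numbers $\lambda_\alpha$ satisfying (12) and numbers $\mu_\alpha\in(\frac14,\frac12)$. We can arrange that they are all distinct, that they lie at distance at least $\frac14$ from the spectrum of $-\Delta$, and that none is a zero of this meromorphic function. Put
$$\rho_\alpha=e^{\psi(\sqrt{\lambda_\alpha}+1)},\qquad\kappa_\alpha=(\rho_\alpha\lambda_\alpha)^{-1},$$
and choose $d_\alpha>0$ with $\sum_\alpha\rho_\alpha^2d_\alpha^2\le1$.

On $H=L^2(0,\pi)\oplus\ell^2(\mathcal I)\oplus\ell^2(\mathcal I)$, with $\alpha=(n,i)$, define
$$\begin{aligned}
A(v,p,y)&=\big(\Delta v,\ (-\lambda_\alpha p_\alpha),\ (-\mu_\alpha y_\alpha)\big),\\
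G(v,p,y)&=\big(0,\ (d_\alpha\langle v,h_{\lambda_\alpha}\rangle),\ (d_\alpha\langle v,h_{\mu_\alpha}\rangle)\big),\\
C'(v,p,y)&=\big(0,\ (\kappa_\alpha^{-1}\langle v,g_n\rangle),\ (\sqrt{2\lambda_\alpha}\,\kappa_\alpha p_\alpha)\big).
\end{aligned}$$
Finally, put $b=(I+G)(b_0,0,0)$ and $C=C'(I-G)$. Property 1 holds by construction.

Since $|\rho h_\lambda|\le4|\rho g|$ for the chosen values of $\lambda$, the operator $\rho G\rho$ is bounded. By the growth and the concavity of $\psi$,
$$\rho_\alpha\kappa_\alpha^{-1}\le K\rho_\alpha^3\le Ke^{c\psi(r_n)}\le Ke^n .$$
We also have $\sqrt{2\lambda_\alpha}\,\kappa_\alpha\rho_\alpha\le1$. With (14), these bounds show that $\rho C'\rho$ is bounded. Hence $\rho C\rho$ is bounded, and
$$\|P_nCP_l\|\le Ke^{-\psi(n)-\psi(l)}\le Ke^{-\psi(|n-l|)} .$$
This is property 2. Condition (A1) holds because $C$ is bounded.

*Step 3. Conclusion.* Let $x=(0,0,y_0)$ with $|y_0|=1$, and let $u\in\mathcal U$. Write
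$$(I-G)X^{x,u}=(v,p,y),\qquad\sigma_n=\langle v,g_n\rangle,\qquad z_\alpha=\kappa_\alpha p_\alpha .$$
We have $dv=(\Delta v+ub_0)dt$, and $g_n$ vanishes on the support of $b_0$. This gives the first equation of (13). Since $-\Delta h_\lambda-\lambda h_\lambda=g$, the other two hold with
$$a_\alpha=\kappa_\alpha d_\alpha\sigma_0,\qquad a'_\alpha=d_\alpha\sigma_0-\mu_\alpha y_\alpha .$$
The terms containing $u$ cancel, because $(I-G)b=(b_0,0,0)$.

Since $\sigma_0^2\le\Sigma$ and $\lambda_\alpha\kappa_\alpha\le1$, all the hypotheses of Lemma 4 are satisfied. Moreover $R_T\le K|X_T^{x,u}|^2$, with $K$ independent of $u$. Property 3 follows. ∎

It remains to prove Lemma 4. We use a corrected test function, in the spirit of Papanicolaou, Stroock and Varadhan [19].

*Proof (of Lemma 4).* The constants $\delta,\varepsilon,T_0$ are chosen in Step 3. Constants denoted $K_\delta$ depend on $\delta$ only.

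*Step 1. The test function.* On an auxiliary probability space, with expectation $\tilde E$ and Brownian motion $\tilde W$, put $\gamma_\alpha=\int_0^\infty\sqrt{2\lambda_\alpha}\,e^{-\lambda_\alpha r}d\tilde W_r$. These are standard Gaussian variables with covariances
$$q_{\alpha\beta}=\frac{2\sqrt{\lambda_\alpha\lambda_\beta}}{\lambda_\alpha+\lambda_\beta}.$$
Products of sequences are taken coordinatewise. Define
$$\eta=y+\gamma z,\qquad f=(\delta+\Sigma+|\eta|^2)^{-1/4},\qquad F(y,z,\Sigma)=\tilde Ef .$$
Since $\tilde E|\gamma z|^4\le3|z|^4$, the function $F$ and its derivatives of order at most three are bounded by $K_\delta$. We claim that
$$(\delta+R)^{-1/4}\le F\le K_*R^{-1/4}\tag{15}$$
for an absolute constant $K_*$.

The lower bound is Jensen's inequality. For the upper bound, note that $\eta$ is Gaussian, with mean $y$ and a covariance of trace $|z|^2$. Using $e^{-x}\le(1+2x)^{-1/2}$, we get for $\theta>0$
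$$\tilde Ee^{-\theta(\Sigma+|\eta|^2)}\le\frac{e^{-\theta\Sigma}}{(1+2\theta|z|^2)^{1/2}}\exp\Big(\frac{-\theta|y|^2}{1+2\theta|z|^2}\Big)\le(1+2\theta R)^{-1/2}.$$
Integration against $\theta^{-3/4}d\theta$ proves (15).

*Step 2. The drift of $F$.* Put $\zeta_\alpha=\sqrt{2\lambda_\alpha}\,z_\alpha$ and $s^2=\sum_n\sigma_n^2$. Then $|\dot\Sigma|=2|\sum_n\sigma_n\sigma_{n+1}|\le2s^2$. Let $D$ denote differentiation in $\eta$. By Itô's formula, the drift of $F$ is at most $K_\delta\sqrt R+\Lambda$, where
$$\Lambda=\tilde E\Big[-Df[\gamma\lambda z]+\tfrac12D^2f[\zeta+\gamma\sigma,\zeta+\gamma\sigma]+2s^2|\partial_\Sigma f|\Big].$$
We show that
$$\Lambda\le K_\delta\,\varepsilon\,(1+\Sigma)\,|\zeta|^2.\tag{16}$$
By continuity, we may assume that $z$ and $\sigma$ have finite support. Introduce the matrices
$$S_{\alpha\beta}=\sigma_\alpha q_{\alpha\beta}\sigma_\beta,\qquad J_{\alpha\beta}=\sigma_\alpha q_{\alpha\beta}z_\beta ,$$
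and the operators $L_S=\sum S_{\alpha\beta}\partial_\alpha\partial_\beta$ and $L_J=\sum J_{\alpha\beta}\partial_\alpha\partial_\beta$. Gaussian integration by parts reads $\tilde E[\gamma_\alpha\Phi(\eta)]=\sum_\beta q_{\alpha\beta}z_\beta\tilde E\,\partial_\beta\Phi(\eta)$. It gives
$$\begin{aligned}
\tilde E\,Df[\gamma\lambda z]&=\sum_{\alpha,\beta}\tfrac12(\lambda_\alpha+\lambda_\beta)q_{\alpha\beta}z_\alpha z_\beta\,\tilde E\,\partial_\alpha\partial_\beta f=\tfrac12\tilde E\,D^2f[\zeta,\zeta],\\
\tilde E\,D^2f[\zeta,\gamma\sigma]&=\tilde E\,D(L_Jf)[\zeta],\\
\tilde E\,D^2f[\gamma\sigma,\gamma\sigma]&=\tilde E\,[L_Sf+L_J^2f].
\end{aligned}$$
Therefore
$$\Lambda=\tilde E\Big[\tfrac12L_Sf+2s^2|\partial_\Sigma f|\Big]+\tilde E\Big[D(L_Jf)[\zeta]+\tfrac12L_J^2f\Big].\tag{17}$$

Consider the first bracket. We have $\operatorname{tr}S=7s^2$. By (12), $q_{(n,i),(n,j)}\le2\cdot5^{-|i-j|}$ for $i\ne j$. Hence, for each $n$, the covariance matrix of $(\gamma_{(n,i)})_i$ has norm at most $2$. For $w\in\ell^2(\mathcal I)$ it follows that
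$$\langle Sw,w\rangle^{1/2}=\Big\|\sum_\alpha\sigma_\alpha w_\alpha\gamma_\alpha\Big\|_{L^2}\le\sqrt2\sum_n|\sigma_n|\,|w_{(n,\cdot)}|\le\sqrt2\,s\,|w| .$$
Write $f=\phi(\Sigma+|\eta|^2)$. Then $\phi'<0$ and $\phi''|\eta|^2\le\frac54|\phi'|$. Thus
$$\tfrac12L_Sf=\phi'\operatorname{tr}S+2\phi''\langle S\eta,\eta\rangle\le(-7+5)s^2|\phi'|=-2s^2|\partial_\Sigma f| .$$
So the first bracket in (17) is nonpositive.

For the second bracket, note that $|J_{\alpha\beta}|\le\sqrt{2/\lambda_\alpha}\,|\sigma_\alpha|\,|\zeta_\beta|$. By (12), both $|\operatorname{tr}J|$ and the Hilbert–Schmidt norm of $J$ are at most $\varepsilon\sqrt\Sigma\,|\zeta|$. From the formula $L_Jf=2\phi'\operatorname{tr}J+4\phi''\langle J\eta,\eta\rangle$ we obtain
$$|D(L_Jf)[\zeta]|\le K_\delta\,\varepsilon\sqrt\Sigma\,|\zeta|^2,\qquad|L_J^2f|\le K_\delta\,\varepsilon^2\Sigma\,|\zeta|^2 .$$
This proves (16).

*Step 3. One change of scale.* Let $[t,t']\subset[0,T]$ have length at most $T_0$. Let $\tau$ be a stopping time with values in this interval and with $R_\tau>0$. Let $\tau'$ be the first later time at which $R/R_\tau$ leaves $(\delta,\delta^{-1})$, or $t'$ if this comes first.

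The equations (13) and the bounds on $a,a'$ are homogeneous. After dividing all processes by $\sqrt{R_\tau}$, we may assume that $R_\tau=1$. Itô's formula for $|y|^2$ gives $E[\int_\tau^{\tau'}|\zeta|^2dr\mid\mathcal F_\tau]\le5/\delta$. By (15) and (16),
$$(2\delta)^{-1/4}P(R_{\tau'}=\delta\mid\mathcal F_\tau)\le E[F_{\tau'}\mid\mathcal F_\tau]\le K_*+K_\delta(\varepsilon+T_0).$$
We choose $\delta$ such that $(K_*+1)(2\delta)^{1/4}\le\frac14$. We then choose $\varepsilon$ and $T_0$ such that $K_\delta(\varepsilon+T_0)\le1$. In the original scale,
$$P(R_{\tau'}=\delta R_\tau\mid\mathcal F_\tau)\le\tfrac14.\tag{18}$$

*Step 4. Iteration.* On $\{R_t>0\}$, put $\tau_0=t$ and $\tau_{j+1}=\tau_j'$. Define integers $k_j$ by $k_0=0$ and
$$k_{j+1}=k_j+1\ \text{ if }R_{\tau_{j+1}}=\delta R_{\tau_j},\qquad k_{j+1}=k_j-1\ \text{ otherwise.}$$
By (18), $2^{k_j}$ is a supermartingale. Hence $P(\sup_jk_j\ge n\mid\mathcal F_t)\le2^{-n}$.

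Outside this event, $R\ge\delta^nR_t$ on each interval $[t,\tau_j]$. Since $R$ is continuous, the $\tau_j$ then reach $t'$ in finitely many steps. Thus $P(R_{t'}<\delta^nR_t)\le2^{-n}$. Dividing $[0,T]$ into $\ell$ such intervals completes the proof. ∎

## 6 Examples

**Example 1.** We return to the two equations discussed in [10]. The first is
$$dX=\big(\operatorname{div}(a\nabla X)+u_tb\big)dt+c\cdot\nabla X\,dW$$
in a bounded domain, with Dirichlet conditions. Let $a$ be symmetric, bounded, measurable and uniformly elliptic. Let $c$ be bounded and measurable, with $a-\alpha\,c\otimes c\ge0$ for some $\alpha>\frac12$. Then (A1) holds.

Suppose that the eigenvalues $-\lambda_n$ are simple, that the coefficients $b_n$ of $b$ are all nonzero, and that $\sum_ne^{r\sqrt{\lambda_n}}b_n^2<\infty$ for some $r>0$. By Theorem 2, the equation is almost surely approximately controllable. For such profiles, the necessary condition found in [10] for the mean square problem is therefore sufficient for the almost sure one.

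In the second equation, $A$ is the Dirichlet Laplacian on $(0,1)$, the control is scalar, and $C$ is the orthogonal projection on $\sin\pi x$. When all $b_n$ are nonzero, it is not approximately controllable in mean square [10, Example 2]. By Corollary 1, it is almost surely approximately controllable exactly in that case.

**Example 2.** Let $M$ be a closed connected real analytic Riemannian manifold of dimension $d$, and consider
$$dX=(\Delta X+Bu_t)\,dt+(c\cdot\nabla X+c_0X)\,dW\tag{19}$$
in $L^2(M)$. The vector field $c$ and the function $c_0$ are analytic, and $\sup|c|^2<2$. The last condition gives (A1).

To check (A2), we use a theorem of Boutet de Monvel [3]; a proof is given in [21]. For small $r>0$ and every $s$, the operator $e^{-r\sqrt{-\Delta}}$ is an isomorphism from $H^s(M)$ onto the space of holomorphic functions on the Grauert tube $M_r$ with boundary values in $H^{s+(d-1)/4}(\partial M_r)$.

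For small $r$, the operator $C=c\cdot\nabla+c_0$ extends holomorphically to a neighbourhood of $\overline{M_r}$. Adding a vector field of type $(0,1)$ makes it tangent to $\partial M_r$ without changing its action on holomorphic functions. Hence $e^{r\sqrt{-\Delta}}Ce^{-r\sqrt{-\Delta}}\in\mathcal L(H_1,H)$, and the same holds for the formal adjoint. These two bounds give (A2) with a linear weight. So Theorem 1 and Corollary 1 apply to (19), for every bounded $B$.

Let $\mathcal X$ be a Banach space of analytic pairs $(c,c_0)$ which is continuously embedded in the continuous pairs and dense in the square integrable ones. One may take the pairs with a bounded holomorphic extension to a fixed small tube.

**Corollary 2.** *There is a dense $G_\delta$ subset of $\mathcal X$ with the following property. For every pair in it with $\sup|c|^2<2$, and every nonzero $b\in L^2(M)$, equation (19) with $Bu=ub$, $u\in\mathbb R$, is almost surely approximately controllable at every time.*

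*Proof.* Let $\Pi_0,\Pi_1,\dots$ be the eigenprojections of $\Delta$, with $\Pi_0$ the projection on the constants, and put $Q_n=\sum_{i\le n}\Pi_i$. Let $\mathcal A$ be the algebra spanned by the products $\Pi_{i_0}C\Pi_{i_1}\cdots C\Pi_{i_k}$, $k\ge0$. These products make sense for square integrable coefficients and are continuous polynomials of them.

First take $c=0$, and let $c_0$ be a Borel isomorphism from $M$ onto $[0,1]$. Then $\mathcal A$ is self-adjoint and nondegenerate. An operator commuting with $\mathcal A$ commutes with multiplication by $c_0$, so it is a multiplication operator. It also commutes with $\Pi_0$, so it is a scalar. By von Neumann's density theorem, $\mathcal A$ is strongly dense in $\mathcal L(H)$. Therefore $Q_n\mathcal AQ_n=\mathcal L(Q_nH)$ for every $n$.

For each $n$, choose products which form a basis of $\mathcal L(Q_nH)$ for this particular pair. Their determinant is a nonzero continuous polynomial of $(c,c_0)$. By density, it does not vanish identically on $\mathcal X$. Hence it is nonzero on a dense open subset of $\mathcal X$.

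On the intersection of these open sets, $\mathcal A$ contains $\mathcal L(Q_nH)$ for every $n$. The space $V_*$ is stable under $\mathcal A$ and contains $b\neq0$. Thus $V_*=H$. ∎

On the sphere $S^2$, for instance, the eigenvalues have unbounded multiplicities. No finite number of scalar controls makes the deterministic heat equation approximately controllable there. Taking expectations shows that the same is true of (19) in mean square.

**Example 3.** The restriction $m\le2$ is needed as well. On the torus $(\mathbb R/2\pi\mathbb Z)^d$, consider
$$dX=(\Delta X+u_tb)\,dt+\sum_{j=1}^d\partial_jX\,dW^j,\qquad b\in L^2,\tag{20}$$
with a real control $u$. Condition (A1) holds, and (A2) holds for every weight. The operators $\partial_j$ have distinct joint eigenvalues, so $V_*=H$ exactly when no Fourier coefficient $\hat b(k)$ vanishes.

*Equation (20) is almost surely approximately controllable if and only if no Fourier coefficient of $b$ vanishes and $d\le2$.*

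The condition $V_*=H$ is necessary for every $m$, and for $d\le2$ it is sufficient by Theorem 1. Suppose that $d\ge3$ and that no coefficient vanishes. Put
$$h=\frac{\hat X(0)}{\hat b(0)}\in\mathbb R,\qquad\zeta_j=\frac{\hat X(e_j)}{\hat b(e_j)}-h,\qquad R=\sum_{j=1}^3|\zeta_j|^2 .$$
Then $d\zeta_j=(\zeta_j+h)(-dt+i\,dW^j)$, and consequently
$$dR=(3h^2-R)\,dt+2h\sum_{j=1}^3\operatorname{Im}\zeta_j\,dW^j .$$
By Itô's formula, $e^{-t/2}(\delta+R_t)^{-1/2}$ is a supermartingale for each $\delta>0$. If $R_0>0$, it follows that
$$E\,R_T^{-1/2}\le e^{T/2}R_0^{-1/2}\qquad\text{for every }u\in\mathcal U .$$
Such an initial state cannot be brought arbitrarily close to zero, even in probability.
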